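# An implicit algorithm with global and quadratic convergence for positive Gross–Pitaevskii ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The J-version of Jarlebring and Upadhyaya solves problems with eigenvector nonlinearities by repeatedly solving an eigenvalue problem for the Jacobian. Its quadratic order was established under the assumptions that the iterates converge monotonically and that the limit is nondegenerate. We remove both assumptions for the discrete defocusing Gross–Pitaevskii equation and related problems, provided that the linear part is symmetric and irreducible with nonpositive off-diagonal entries. When the unknown is the density $v^2$ rather than the eigenvector $v$, the undamped method converges from every positive vector, with quadratic order. The exponent 2 is the smallest one for which convergence is, in every dimension, uniform in the interaction strength. For finite differences on a cube with a bounded potential and a cubic nonlinearity, started from the linear ground state, accuracy $\mathrm{tol}$ takes $\log_2\log_2(1/\mathrm{tol})+O(1)$ steps, independently of the mesh. Without positivity, we prove local quadratic convergence for several eigenvectors and, for one eigenvector, near a manifold of solutions. Both local results use a weaker nondegeneracy condition than the original theorem.

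## 1 Introduction

Let $A$ map full-rank $n\times p$ matrices, $p<n$, to symmetric $n\times n$ matrices. Suppose that $A$ is basis invariant, i.e., $A(VP)=A(V)$ for nonsingular $P$. We seek $V$ and $S$ with
$$A(V)V=VS,\qquad V^TV=I. \tag{1}$$
Write $F(V)=A(V)V$ and let $J(V)$ be the derivative of $F$. The *J-version* of Jarlebring and Upadhyaya [13] computes a solution of
$$J(V^{(k)})Y=YZ \tag{2}$$
and orthonormalizes $Y$ to obtain $V^{(k+1)}$. For $p=1$, equation (2) is a standard eigenvalue problem.

Their main result [13, Theorem 5] gives Newton's convergence order if the iterates converge monotonically and the Jacobian of the system (1) is invertible at the limit. It does not say whether the method converges. Moreover, the invertibility fails for every $p>1$ [17, Section 3.2], and at nonisolated solutions.

Our main results concern $p=1$ and the problem
$$\big(H+\operatorname{diag}(g(v^2))\big)v=\lambda v,\qquad \|v\|=1,\quad v>0. \tag{3}$$
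Here $H$ is a symmetric irreducible *Z-matrix*, i.e., its off-diagonal entries are nonpositive. The map $g$ acts entrywise through nondecreasing functions $g_i\in C^2((0,1])$. The *cubic case* $g_i(t)=\beta t$, $\beta\ge0$, describes the ground state of a nonrotating Bose–Einstein condensate.

Several globally convergent methods are known for such problems. Sobolev gradient methods [9], the damped form [1] of the J-inverse iteration [12] and splitting methods [14] are first-order schemes. The Newton–Noda iteration [15], [11], [7] converges globally and quadratically, but uses a step length safeguard. Undamped Newton iteration converges globally when $\lambda$ is prescribed and the normalization is dropped [4]. For (1), local quadratic convergence of Newton methods is proved in [17] and [16]. Local linear convergence of J-inverse iteration under phase invariance is proved in [8]. To our knowledge, global and quadratic convergence of an undamped method for (3) is new, as is a mesh-independent doubly logarithmic step count from an explicit starting vector.

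Two of our ingredients have precedents. Convexity of the *energy* in the density is classical [2]. We use a different property, namely convexity of *every component of $F$*. This turns the J-version into a policy iteration for a Perron eigenvalue. The monotonicity argument for such iterations goes back to Howard and Matheson [10]. Cvetković and Protasov [5] prove linear and quadratic rates for compact product families of matrices.

The paper is organized as follows. Section 2 gives the transformation to convex form, and Section 3 the resulting algorithm. Section 4 contains global convergence (Theorem 2), sharpness of the transformation (Theorem 3) and a dimension-independent step count under a heat kernel condition (Theorem 4). It also contains the local results for singular Jacobians (Theorems 5 and 6). Section 5 verifies the heat kernel condition for finite differences and shows that the untransformed method can cycle. The longer proofs are in Appendix A.

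Products, quotients and powers of vectors are entrywise, as are inequalities between vectors or matrices. Inner and outer products are written with a transpose, and $\mathbf 1$ is the vector of ones. A scalar added to a matrix stands for a multiple of $I$.

## 2 Notion of convex formulation

Since $F(\alpha V)=\alpha F(V)$ for $\alpha>0$, differentiation gives the identity of [12], [13],
$$J(V)V=F(V). \tag{4}$$
We use two standard facts on Z-matrices [3, Chapters 2 and 6].

**(P1)** An irreducible Z-matrix $B$ has a unique leftmost eigenvalue $\ell(B)$. It is real and algebraically simple, with positive left and right eigenvectors. Hence, for $y>0$, $By\ge\lambda y$ implies $\ell(B)\ge\lambda$, and $By\le\lambda y$ implies $\ell(B)\le\lambda$. In both cases $\ell(B)=\lambda$ forces $By=\lambda y$.

**(P2)** A Z-matrix $B$ satisfies $e^{-tB}\ge0$ for $t\ge0$. If $By>0$ for some $y>0$, then $B$ is invertible and $B^{-1}\ge0$.

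For $p=1$ and $x>0$, put $m(x)=\min_iF_i(x)/x_i$.

**Assumption 1 (Convex formulation).** We have $p=1$, the map $F$ is $C^2$ and homogeneous of degree one on $\{x>0\}$, and

1. every component $F_i$ is convex;
2. $J(x)$ is an irreducible Z-matrix for every $x>0$;
3. the set $\{x>0:\|x\|=1,\ m(x)\ge m(y)\}$ is compact for every $y>0$.

To bring (3) to this form, we take $x=v^s$ as the unknown, where $s>0$. Define
$$\mu(v)=\frac{Hv}{v}+g(v^2),\qquad v(x)=\frac{x^{1/s}}{\|x^{1/s}\|},\qquad A_s(x)=\operatorname{diag}\mu(v(x)). \tag{5}$$
The matrix $A_s(x)$ is symmetric and invariant under positive scaling of $x$. We have $A_s(x)x=\lambda x$ exactly when $v(x)$ solves (3). For $s=1$, the map $F(x)=A_s(x)x$ is the usual scale-invariant formulation of [12], [13]. For $s=2$, the unknown is the density.

**Theorem 1 (Transformation to convex form).** *The map $F(x)=A_s(x)x$ satisfies conditions 2 and 3 of Assumption 1 for every $s>0$. It also satisfies condition 1 if*
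$$s\ge2\quad\text{and}\quad (s+2)g_i'(t)+2tg_i''(t)\ge0\quad\text{for all } i \text{ and } 0<t<1. \tag{6}$$

*Proof.* Put $\theta=2/s$, $N(x)=(\sum_jx_j^\theta)^{1/\theta}$ and $\psi_i(t)=tg_i(t^\theta)$. Then
$$F_i(x)=\sum_jh_{ij}x_i^{1-1/s}x_j^{1/s}+\Psi_i(x_i,N(x)),\qquad \Psi_i(a,N)=N\psi_i(a/N).$$
With $t=a/N$ we have $\partial_N\Psi_i=-\theta t^{1+\theta}g_i'(t^\theta)\le0$. So $\partial_jF_i\le0$ for $j\ne i$, strictly if $h_{ij}<0$. This proves condition 2.

If $m(x)\ge c$, then $|h_{ij}|v_j/v_i\le h_{ii}+g_i(1)-c$ for $j\neq i$. By irreducibility, all ratios $v_j/v_i$ are bounded. The set in condition 3 is therefore bounded away from the boundary of the cone, and it is compact.

Now assume (6). The functions $x_i^{1-1/s}x_j^{1/s}$ are concave, so the sum over $j$ is convex. Next,
$$\psi_i''(t)=\theta t^{\theta-1}\big((1+\theta)g_i'(t^\theta)+\theta t^\theta g_i''(t^\theta)\big)\ge0.$$
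The perspective $\Psi_i$ is thus convex on $\{0<a<N\}$. It is nonincreasing in $N$, and $N(x)$ is concave because $\theta\le1$. Hence $\Psi_i(x_i,N(x))$ is convex. ∎

For $\beta\ge0$ and all $s\ge2$, condition (6) holds for the powers $\beta t^q$ with $q>0$. It also holds for $\beta\log t$ and for the saturable nonlinearity $\beta t/(1+t)$.

**Remark 1.** Theorem 1 remains true for $H=0$ and $g_i(t)=t$. Condition 2 then follows from $\partial_N\Psi_i<0$, and condition 3 from $m(x)=\min_iv_i(x)^2>0$.

## 3 Explicit interpretation of the algorithm

Under condition 2, (P1) shows that the following form of the J-version is well defined.

> **Algorithm 1 (J-version, leftmost eigenvalue).** Given a unit vector $x^{(0)}>0$, for $k=0,1,\dots$ compute $\lambda_{k+1}=\ell(J(x^{(k)}))$ and the corresponding positive unit eigenvector $x^{(k+1)}$.

We set $\lambda_0=m(x^{(0)})$. For the formulation (5) we write $v^{(k)}=v(x^{(k)})$.

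Consider the cubic case with $s=2$. Then $F(x)=\sqrt x\,(H\sqrt x)+\beta x^2/(\mathbf 1^Tx)$. Differentiating at $x=v^2$, where $\|v\|=1$, gives
$$2J(x)(vz)=v\,\big[(T(v)-2\beta v^3v^T)z\big],\qquad T(v)=H+\operatorname{diag}(\mu(v)+3\beta v^2).$$
Thus, for $v=v^{(k)}$, a step computes the leftmost eigenpair $(2\lambda_{k+1},z)$ of the irreducible Z-matrix $T(v)-2\beta v^3v^T$. With a suitable scaling of $z>0$, the step reads
$$(T(v)-2\lambda_{k+1})z=2\beta v^3,\qquad v^Tz=1,\qquad v^{(k+1)}=\sqrt{vz}. \tag{7}$$
For $s=1$ the matrix is $H+3\beta\operatorname{diag}(v^2)-2\beta v^3v^T$. The transformation therefore only adds a diagonal matrix and a geometric mean.

## 4 Convergence theory

### 4.1 Global convergence

In a convex formulation, convergence and nondegeneracy need not be assumed.

**Theorem 2.** *Under Assumption 1, the equation $F(x)=\lambda x$ has exactly one solution $(x_*,\lambda_*)$ with $x_*>0$ and $\|x_*\|=1$. The Jacobian of (1) is invertible there. For every $x^{(0)}>0$, Algorithm 1 converges to this solution, and*
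$$\lambda_k\le\lambda_{k+1}\le m(x^{(k+1)})\le\lambda_*\le\max_i\frac{F_i(x^{(k)})}{x_i^{(k)}}. \tag{8}$$
*There is a constant $C$ such that, for all large $k$,*
$$\|x^{(k+1)}-x_*\|+|\lambda_{k+1}-\lambda_*|\le C\|x^{(k)}-x_*\|^2.$$
*In particular, these conclusions hold for (3) in the formulation (5) whenever (6) holds.*

From now on, $u$ denotes the positive solution of (3). The next theorem shows that the bound $s\ge2$ is sharp.

**Theorem 3.** *Fix $H$ and apply Algorithm 1 to (5) in the cubic case.*

*(a) Let $s\ge2$. For each $x^{(0)}>0$ there is a $k_0$, independent of $\beta\ge0$, such that*
$$\|v^{(k)}-u\|\le2^{-2^{k-k_0}}\qquad\text{for }k\ge k_0.$$

*(b) Let $0<s<2$ and $n>2/(2-s)$. There is a nonempty open set of starting vectors for which*
$$\lim_{\beta\to\infty}\|v^{(k)}-u\|\ge\frac1{2\sqrt n}\qquad\text{for every }k.$$

Part (b) applies to the usual formulation $s=1$ as soon as $n\ge3$. The two theorems are proved in Appendices A.1 and A.2.

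### 4.2 Single step analysis

In this subsection and the next, we consider the cubic case with $s=2$. For $v=v^{(k)}$, put
$$\xi=v^2/u^2,\qquad \kappa_k=\max_i\xi_i,\qquad \nu_k=\min_i\xi_i,\qquad \varepsilon_k=\lambda_*-\lambda_k.$$
We drop the index $k$ when it is fixed, and write $\mu=\mu(v)$ and $T=T(v)$. Note that $\nu\le1\le\kappa$. By (8), $\mu\ge\lambda_k$ and $\varepsilon\ge0$.

**Lemma 1.** *For every $k\ge0$,*
$$\varepsilon_{k+1}\le\Big(1-\frac{\nu_k}{2\kappa_k-\nu_k}\Big)\varepsilon_k. \tag{9}$$

*Proof.* The arithmetic–geometric mean inequality gives $a^3/c^2\ge3a-2c$ for $a,c>0$. Take $a=y_j/y_i$ and $c=w_j/w_i$, multiply by $h_{ij}$ and sum over $j$. Since $h_{ij}\le0$ for $j\neq i$, and equality holds for $j=i$, we obtain
$$H\Big(\frac{y^3}{w^2}\Big)\le\frac{y^3}{w^2}\Big(3\frac{Hy}y-2\frac{Hw}w\Big)\qquad(y,w>0). \tag{10}$$
With $y=v$ and $w=u$, this yields $T(\xi v)\le(4\mu-2\lambda_*)\xi v+2\beta v^3$. Also $Tv=2\mu v+2\beta v^3$. Hence the positive vector
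$$\hat z=\frac{(2\kappa-\xi)v}{2\kappa-1}$$
satisfies, for every real $\lambda$,
$$(T-2\lambda)\hat z\ge2\beta v^3+\frac{2v}{2\kappa-1}\Big[2(\kappa-\xi)(\mu-\lambda)+\xi(\lambda_*-\lambda)\Big]. \tag{11}$$

Choose $\lambda=\lambda_k+\varepsilon\nu/(2\kappa-\nu)$. The bracket is then at least $\xi\varepsilon-(\lambda-\lambda_k)(2\kappa-\xi)\ge0$. The Cauchy–Schwarz inequality gives $\sum_iv_i^4/u_i^2\ge1$, so $v^T\hat z\le1$. Therefore $(T-2\beta v^3v^T)\hat z\ge2\lambda\hat z$, and (P1) gives $\lambda_{k+1}\ge\lambda$. ∎

### 4.3 Mesh-independent convergence

Let $\beta>0$ and $\lambda_H=\ell(H)$, and let $\phi$ be the positive unit eigenvector of $H$. The number $b=\beta\max_i\phi_i^2$ measures the strength of the nonlinearity. Let $M\ge1$ be such that
$$M^{-1}\phi\phi^T\le\exp\Big(-\frac{H-\lambda_H}{12b}\Big)\le M\phi\phi^T,\qquad \max_i\phi_i^2\le M\sum_i\phi_i^4. \tag{12}$$
The first condition is a discrete form of intrinsic ultracontractivity [6]. Neither condition involves the solution $u$.

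**Theorem 4.** *Assume (12), and start the iteration (7) from $v^{(0)}=\phi$. There is a $k_0$, depending only on $M$, such that*
$$\max_i\Big|\frac{(v_i^{(k)})^2}{u_i^2}-1\Big|+\frac{\lambda_*-\lambda_k}{b}\le2^{-2^{k-k_0}}\qquad\text{for }k\ge k_0.$$

The proof is in Appendix A.3. It requires no smallness of $\beta$ or of the initial error.

### 4.4 Local convergence with a singular Jacobian

We return to (1), without any positivity assumption. Let $A$ be basis invariant and $C^2$ near a solution $(V_*,S_*)$.

For $p>1$, the derivative of $V^TV$ takes only symmetric values, so the Jacobian of (1) is singular. We use instead the operator
$$(\Delta V,\Delta S)\mapsto\big(J(V_*)\Delta V-\Delta V S_*-V_*\Delta S,\ \ V_*^T\Delta V\big), \tag{13}$$
which also appears in [17, Lemma 3]. For $p=1$, its invertibility is equivalent to the invertibility assumed in [13]. Let $d(V,W)$ be the norm of the difference between the orthogonal projectors onto the ranges of $V$ and $W$.

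**Theorem 5.** *Let $p\ge1$ and let (13) be invertible. There are $\delta,\varrho,C>0$ with the following property. If $V^TV=I$ and $d(V,V_*)\le\delta$, then $J(V)Y=YZ$ has exactly one solution with $V^TY=I$ and $\|Y-V\|_F\le\varrho$, and*
$$d(Y,V_*)\le C\,d(V,V_*)^2.$$
*With this choice of $Y$, the J-version converges quadratically in $d$ from every sufficiently close starting matrix.*

For rotating condensates, phase invariance makes the Jacobian singular even when $p=1$. The experiments in [13, Section 6.2] fit the previous iterate, by least squares, with eigenvectors from a cluster. We show that this rule, stated with invariant subspaces, has quadratic order.

Fix a closed disc with real centre that contains $\lambda_*$ in its interior and contains no other eigenvalue of $J(v_*)$. Let $\Pi(v)$ be the orthogonal projector onto the invariant subspace of $J(v)$ for the eigenvalues in the disc.

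**Theorem 6.** *Let $p=1$. Let $\mathcal N\subset\mathbb R^n$ be a $C^2$ submanifold through $v_*$, closed under positive scaling, on which $F(y)=\lambda_*y$. Suppose that $\dim\mathcal N$ equals the algebraic multiplicity of $\lambda_*$ as an eigenvalue of $J(v_*)$. Then, from every unit vector sufficiently close to $v_*$, the iteration*
$$v^{(k+1)}=\frac{\Pi(v^{(k)})v^{(k)}}{\|\Pi(v^{(k)})v^{(k)}\|}$$
*converges quadratically to a point of $\mathcal N$.*

For quasi-isolated ground states of phase-invariant energies, the multiplicity condition with $\dim\mathcal N=2$ is established in [8, Lemma 4.1]. Theorems 5 and 6 are proved in Appendices A.4 and A.5.

## 5 Examples

### 5.1 Ground state of bosons

Consider $-\Delta\psi+W\psi+\beta_0\psi^3=\lambda\psi$ on $(0,1)^D$, with Dirichlet conditions and $\|\psi\|_{L^2}=1$. Assume $\beta_0>0$ and $0\le W\le W_{\max}$. Central differences with $h=1/(N+1)$, $N\ge2$, give the cubic case with
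$$H=-\Delta_h+\operatorname{diag}(W),\qquad\beta=\beta_0h^{-D}.$$
We show that (12) holds with $M$ independent of $h$. Here $\asymp$ denotes entrywise two-sided bounds with positive constants independent of $h$. Let $\phi^0$ be the positive unit eigenvector of $-\Delta_h$, and fix $t>0$.

For $D=1$, the eigenvalues of $-\Delta_h$ are $\omega_j=4h^{-2}\sin^2(j\pi h/2)\ge4j^2$. At grid points $x,y$, the entrywise ratio of $e^{t\Delta_h}$ to $\phi^0(\phi^0)^T$ is
$$\sum_{j=1}^Ne^{-t\omega_j}\frac{\sin j\pi x}{\sin\pi x}\,\frac{\sin j\pi y}{\sin\pi y}.$$
The $j$th term is at most $j^2e^{-4tj^2}$ in modulus. As $h\to0$, the sum therefore converges uniformly to the corresponding ratio for the Dirichlet heat kernel of the interval. That ratio lies between two positive constants [6]. On the finitely many remaining coarse grids, $e^{t\Delta_h}>0$ by irreducibility. Hence $e^{t\Delta_h}\asymp\phi^0(\phi^0)^T$, and tensor products extend this to every $D$.

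The Lie product formula gives $e^{-tW_{\max}}e^{t\Delta_h}\le e^{-tH}\le e^{t\Delta_h}$. Also $0\le\lambda_H\le D\pi^2+W_{\max}$. Applying $e^{-H}$ to $\phi$ shows that $\phi\asymp(\phi^T\phi^0)\phi^0$. Both are unit vectors, so $\phi\asymp\phi^0$. Consequently
$$e^{-t(H-\lambda_H)}\asymp\phi\phi^T,\qquad \max_i\phi_i^2\le Ch^D\le C\sum_i\phi_i^4,\qquad b\le C\beta_0,$$
where $C$ does not depend on $t$. Take $t=1/(12C\beta_0)$. The first bound persists for all larger times, since $e^{-\tau(H-\lambda_H)}$ is nonnegative and fixes $\phi$. This proves (12).

By Theorem 4, the density has entrywise relative error at most $\mathrm{tol}\le1/2$ after
$$k_0(D,W_{\max},\beta_0)+\lceil\log_2\log_2(1/\mathrm{tol})\rceil$$
steps from $v^{(0)}=\phi$, on every mesh.

### 5.2 A cycle of the untransformed method

Take $s=1$, $n=3$ and the periodic Laplacian $H=\eta(3I-\mathbf 1\mathbf 1^T)$, with $\eta>0$ to be chosen. For $t\in[2,2.5]$, let
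$$x=(10,t,1)^T,\qquad y=(t,1,10)^T,\qquad\beta=\|x\|^2,\qquad q=\frac{x^Ty}{\|x\|^2}=\frac{11t+10}{101+t^2}.$$
In the cubic case, $J(x)y=Hy+P$, where
$$P=3x^2y-2qx^3=(300t-2000q,\ \ 3t^2-2qt^3,\ \ 30-2q)^T.$$
On this interval $0<q<0.36$, so $4<P_2<19$ and $29<P_3<30$. Moreover, $P_1<0$ at $t=2$, and $P_1>50$ at $t=2.5$. Thus $9(P_1-P_2)-(t-1)(P_3-P_2)$ changes sign. At a zero we have
$$P=ay+c\mathbf 1,\qquad a=\frac{P_3-P_2}9,\qquad c=\frac{10P_2-P_3}9>0.$$
With $\eta=c/(11+t)$ we get $J(x)y=(a+3\eta)y$. Since $y>0$, this is the leftmost eigenpair. The vector $y$ is a cyclic shift of $x$, and the problem is invariant under permutations. Algorithm 1 therefore has an orbit of period three. With $s=2$, the same problem is solved from every positive starting vector.

## 6 Conclusions and Outlook

For problem (3) under condition (6), a change of variable makes the J-version globally convergent, without damping and with quadratic order. In the cubic case, the step count in the density variable is bounded independently of $\beta$ for fixed $H$ and a fixed start. In the setting of Section 5.1, it is bounded independently of the mesh for fixed $\beta_0$. Local quadratic convergence extends to $p>1$ and, for $p=1$, to nondegenerate manifolds of solutions.

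We have not proved a bound that is uniform in the mesh and the interaction strength simultaneously, and we have not optimized $k_0$. All step counts assume exact eigenvalue solves. For $s\ne1$, linear problems are in general no longer solved in one step. For $p>1$, we leave open both global convergence and an efficient solver for (2).

## A Proofs

### A.1 Proof of Theorem 2

Let $\Phi(x)$ denote one step of Algorithm 1, and put $\lambda(x)=\ell(J(x))$. Both maps are continuous because the eigenvalue is simple. Convexity and (4) give
$$F(y)\ge F(x)+J(x)(y-x)=J(x)y\qquad(x,y>0). \tag{14}$$
Apply (P1) to $J(x)x\ge m(x)x$, and use (14) with $y=\Phi(x)$. This yields
$$m(x)\le\lambda(x)\le m(\Phi(x)).$$
By condition 3, the iterates stay in a compact subset of the open cone. The sequence $m(x^{(k)})$ is nondecreasing and bounded, so $\lambda(x^{(k)})-m(x^{(k)})\to0$. At any accumulation point $x_*$ we thus have $\lambda(x_*)=m(x_*)=:\lambda_*$. The equality case of (P1) gives $F(x_*)=J(x_*)x_*=\lambda_*x_*$.

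Now let $(x_*,\lambda_*)$ be any positive solution, so that $\lambda_*=\ell(J(x_*))$. For $y>0$, (14) gives $J(x_*)y\le F(y)$. Hence $\lambda_*\le\max_iF_i(y)/y_i$. If $(y,\lambda')$ is a second normalized positive solution, then $\lambda_*\le\lambda'$, and equality follows by symmetry. Then (P1) gives $J(x_*)y=\lambda_*y$, so $y=x_*$. This proves uniqueness, convergence of the whole sequence, and (8).

Suppose that $(J(x_*)-\lambda_*)w=\sigma x_*$ and $x_*^Tw=0$. Multiplication by the positive left eigenvector gives $\sigma=0$, and simplicity then gives $w=0$. So (13), and hence the Jacobian of (1), is invertible.

For a unit vector $x$ near $x_*$, continuity shows that $(\Phi(x)/(x^T\Phi(x)),\lambda(x))$ is the local solution in Theorem 5. The quadratic estimate follows from (20) in Appendix A.4, whose proof is independent of this one. ∎

### A.2 Proof of Theorem 3

Multiplying $F$ by a positive number does not change the vectors $x^{(k)}$. With $\tau=1/(1+\beta)$, we may therefore replace $(H,\beta)$ by $(\tau H,1-\tau)$. Remark 1 allows us to include $\tau=0$. The leftmost eigenvalue is simple, so the step $\Phi_\tau(x)$ is smooth in $\tau\in[0,1]$ and $x>0$.

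By Theorem 2 for $s=2$ and the implicit function theorem, $u$ depends continuously on $\tau\in[0,1]$. At $\tau=0$ it equals $\mathbf 1/\sqrt n$.

**(a)** By Theorem 2, the derivative of $\Phi_\tau$ vanishes at $x_*(\tau)$. The second derivatives are uniformly bounded near the compact curve $\tau\mapsto x_*(\tau)$. So there are $C$ and $\delta\le1/(2C)$, independent of $\tau$, such that
$$\|\Phi_\tau(x)-x_*(\tau)\|\le C\|x-x_*(\tau)\|^2\qquad\text{if }\|x-x_*(\tau)\|<\delta.$$
The sets $\{\tau:\|\Phi_\tau^k(x^{(0)})-x_*(\tau)\|<\delta\}$ are open in $[0,1]$ and increase with $k$. By Theorem 2 they cover $[0,1]$, so one of them equals $[0,1]$. From that index on, we iterate the quadratic estimate. The map $x\mapsto v(x)$ is Lipschitz near the curve, and constants are absorbed by increasing $k_0$.

**(b)** Let $\tau=0$ and $\theta=2/s$. The assumption on $n$ means that $(n-1)(\theta-1)>1$.

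Put $\rho=v(x)^2$, so that $F(x)=x\rho$. Write the leftmost eigenvector of $J(x)$ as $xr$, with $r>0$ and $\rho^Tr=1$. Differentiation gives
$$\big((1+\theta)\rho-\lambda\big)r=\theta\rho,$$
and the next density is proportional to $\rho r^\theta$. By (P1), $\lambda\ge m(x)>0$. Positivity of $r$ gives $\lambda<(1+\theta)\min_i\rho_i$.

Suppose that $\rho_1>\dots>\rho_n$ and $\rho_{n-1}/\rho_n\ge2(1+\theta)$. Then $\lambda/\rho_i<1/2$ for $i<n$. Together with $\rho^Tr=1$, this gives
$$\frac\theta{\theta+1}\le r_i\le\frac\theta{\theta+1/2}\quad(i<n),\qquad \frac1{2\theta+1}\le\rho_nr_n\le1.$$
Let $\gamma_i=\log(\rho_i/\rho_{i+1})$. Let $\gamma_i'$ be the corresponding gaps of the next density, with its entries listed in the order $n,1,\dots,n-1$. Since $1/n\le\rho_1\le1$, there is a constant $C=C(n,\theta)$ with
$$\gamma_1'\ge(\theta-1)\sum_{i=1}^{n-1}\gamma_i-C,\qquad\gamma_{i+1}'\ge\gamma_i-C\quad(1\le i\le n-2).$$

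Because $(n-1)(\theta-1)>1$, there is an $\alpha>1$ with $(\theta-1)\sum_{i=1}^{n-1}\alpha^{-i}=1$. The quantity $G=\min_i\alpha^i\gamma_i$ then satisfies
$$G'\ge\alpha G-\alpha^{n-1}C.$$
Choose $G_0$ so large that $G>G_0$ implies the ordering assumptions above, the inequality $G'>G$, and $\rho_n\le1/(4n)$. The nonempty open set $\{G>G_0\}$ is then invariant, up to relabelling of the indices. Every orbit starting there satisfies $\|v^{(k)}-\mathbf 1/\sqrt n\|\ge1/(2\sqrt n)$ for all $k$. For fixed $k$, both $v^{(k)}$ and $u$ are continuous at $\tau=0$, which proves (b). ∎

### A.3 Proof of Theorem 4

Replacing $(H,\beta)$ by $((H-\lambda_H)/b,\beta/b)$ leaves $u$ and the $v^{(k)}$ unchanged. We may therefore assume
$$H\phi=0,\qquad b=1,\qquad \beta\phi^2\le1,\qquad\beta\sum_i\phi_i^4\ge1/M.$$
Since $\mu(\phi)=\beta\phi^2$, (8) gives $0\le\lambda_k\le\lambda_*\le1$. Below, $c$ and $C$ are positive constants that depend only on $M$. For $y\ge0$ we write $|y|=\max_iy_i/\phi_i$.

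For $y\ge0$ and scalars $\alpha,\gamma\ge0$, we have
$$Hy\ge-\alpha y\quad\Longrightarrow\quad y\ge M^{-1}e^{-\alpha/12}(\phi^Ty)\phi, \tag{15}$$
$$Hy\le\gamma\phi\quad\Longrightarrow\quad|y|\le M\phi^Ty+\gamma/12. \tag{16}$$
In the first case, $e^{-t(H+\alpha)}y$ is nonincreasing in $t$ by (P2). In the second case,
$$y-e^{-H/12}y=\int_0^{1/12}e^{-tH}Hy\,dt\le\gamma\phi/12.$$
Both conclusions now follow from (12).

*Step 1: bounds for the solution.* We have $Hu\le u\le|u|\phi$, so (16) gives $|u|\le2M$. Hence $\beta u^2\le4M^2$ and $1=u^Tu\le2M\phi^Tu$. Since $Hu\ge-4M^2u$, (15) gives $u\ge c\phi$. Finally,
$$\lambda_*\ge\lambda_*\phi^Tu=\beta\phi^Tu^3\ge c.$$

*Step 2: lower bound for the iterates.* Step 1 gives $\nu_0\ge c$ and $\kappa_0\le C$. Lemma 1 then gives $\lambda_1\ge c\lambda_*\ge c$.

Let $v=v^{(k)}$ with $k\ge1$. At an index $i$ minimizing $v_i/\phi_i$ we have $(Hv)_i\le0$, because $H$ is a Z-matrix with $H\phi=0$. Therefore
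$$\lambda_1\le\mu_i\le\beta v_i^2\le(v_i/\phi_i)^2.$$
So $v^{(k)}\ge c\phi$ for all $k\geq 0$.

*Step 3: upper bound for the iterates.* From (7), $\mu\ge0$ and $\lambda_{k+1}\le1$, we get
$$Hz\le2z+\beta v^2(2v-3z).$$
Let $w=\max(z-\frac23|v|\phi,\,0)$. Where $w_i>0$, we have $3z_i>2v_i$, and the sign pattern of $H$ gives $(Hw)_i\le(Hz)_i\le2z_i$. Where $w_i=0$, we have $(Hw)_i\le0$. Thus $Hw\le2|z|\phi$.

By Step 2, $\phi^Tw\le\phi^Tz\le Cv^Tz=C$. Now (16) gives $|z|\le\frac23|v|+C+\frac16|z|$, so $|z|\le\frac45|v|+C$. Hence
$$|v^{(k+1)}|\le\tfrac12(|v|+|z|)\le\tfrac9{10}|v^{(k)}|+C,$$
and $|v^{(k)}|\le C$ for all $k$. Steps 1–3 and Lemma 1 give
$$c\le\nu_k\le\kappa_k\le C,\qquad\varepsilon_k\le(1-c)^k. \tag{17}$$

*Step 4: a bound for the linearized problem.* Put $B=H+\operatorname{diag}(2\beta u^2)-\lambda_*$. Since $Bu=\beta u^3>0$, (P2) shows that $y=B^{-1}u$ exists and is positive. By symmetry, $\beta(u^3)^Ty=u^Tu=1$. Moreover,
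$$-8M^2y\le Hy=u+(\lambda_*-2\beta u^2)y\le(2M+|y|)\phi.$$
By (15) and Step 1, $1\ge c(\phi^Ty)\,\beta\phi^Tu^3\ge c\,\phi^Ty$. Then (16) gives $|y|\le C$. Hence $y\le\Gamma u$, where $\Gamma$ depends only on $M$.

*Step 5: lower error bound.* Put $w=u^3/v^2$, so that $w\le u/\nu$. Put also $B'=B+\operatorname{diag}(\beta u^2)$, so that $B'u=2\beta u^3$. Inequality (10) gives
$$B'(w-u)\le2(\lambda_*-\mu)w\le(2\varepsilon/\nu)u.$$
Since $B'y\ge u$, (P2) yields $w-u\le(2\Gamma\varepsilon/\nu)u$. At an index with $\xi_i=\nu$, this reads
$$\nu_k\ge1-2\Gamma\varepsilon_k. \tag{18}$$

*Step 6: upper error bound.* By (17), we have $\Gamma\varepsilon_k\le1/6$ from an index that depends only on $M$. For such $k$, (18) gives $3v^2\ge2u^2$. Also $\mu-2\lambda_{k+1}\ge-\lambda_*-\varepsilon$. Hence
$$(T-2\lambda_{k+1})y\ge By-\varepsilon y\ge u/2.$$
For $\lambda=\lambda_{k+1}$, the bracket in (11) is at least $-2(\kappa-\nu)\varepsilon$. Subtracting (11) from (7) and using $v\le\sqrt\kappa\,u$, we obtain
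$$(T-2\lambda_{k+1})(z-\hat z)\le4\sqrt\kappa\,(\kappa-\nu)\varepsilon u.$$
By (P2), $z\le\hat z+8\Gamma\sqrt\kappa\,(\kappa-\nu)\varepsilon u$. The next density ratio is $vz/u^2$, and $\xi(2\kappa-\xi)\le\kappa^2$. Therefore
$$\kappa_{k+1}-1\le\frac{(\kappa_k-1)^2}{2\kappa_k-1}+C(\kappa_k-\nu_k)\varepsilon_k. \tag{19}$$

*Step 7: conclusion.* Let $e_k=\kappa_k-1+\varepsilon_k$, which is at most $C$ by (17). By (18), $\kappa_k-\nu_k\le Ce_k$. By (9), $\varepsilon_{k+1}\le2(\kappa_k-\nu_k)\varepsilon_k$. Adding (19) gives, for $k$ as in Step 6,
$$e_{k+1}\le\min(e_k/2,\ e_k^2)+C\varepsilon_ke_k.$$
By (17), both $e_{k+1}\le\frac34e_k$ and $e_{k+1}\le Ce_k^2$ hold from an index that depends only on $M$. The first inequality gives $Ce_k\le1/2$ after a number of further steps that depends only on $M$. The second then gives doubly exponential decay. The error in the theorem is at most a constant times $e_k$, and this constant is absorbed into $k_0$. ∎

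### A.4 Proof of Theorem 5

For orthogonal $Q$, basis invariance gives $J(VQ)(YQ)=(J(V)Y)Q$. After rotating $V$, we may thus assume $\|V-V_*\|_F=O(e)$, where $e=d(V,V_*)$.

The map
$$G(V;Y,Z)=\big(J(V)Y-YZ,\ V^TY-I\big)$$
is $C^1$, and it vanishes at $(V_*;V_*,S_*)$ by (4). Its derivative with respect to $(Y,Z)$ at that point is (13). By the implicit function theorem, $G(V;\cdot)$ has a unique zero $(Y,Z)$ near $(V_*,S_*)$. Its local inverse is Lipschitz, uniformly for $V$ near $V_*$. Every zero satisfies $Z=V^T(J(V)Y)$, so closeness of $Y$ to $V$ suffices for uniqueness.

Put $R=V^TV_*$, $Y_*=V_*R^{-1}$ and $Z_*=RS_*R^{-1}$. Then $V^TY_*=I$, $F(Y_*)=Y_*Z_*$ and $Y_*-V=O(e)$. By (4) and Taylor's theorem,
$$J(V)Y_*-Y_*Z_*=F(V)+J(V)(Y_*-V)-F(Y_*)=O(e^2).$$
So $G(V;Y_*,Z_*)=O(e^2)$, and hence
$$\|Y-Y_*\|_F+\|Z-Z_*\|_F=O(e^2). \tag{20}$$
Since $Y_*$ and $V_*$ have the same range, the stated estimate follows. Convergence follows by induction once $C\delta<1$. ∎

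### A.5 Proof of Theorem 6

Near $v_*$, the spectral projector of $J(v)$ for the disc is Lipschitz in $v$ and has rank $\dim\mathcal N$. The same is therefore true of $\Pi(v)$. For $y\in\mathcal N$ near $v_*$, the tangent space of $\mathcal N$ at $y$ lies in $\ker(J(y)-\lambda_*)$. By dimension, it equals the range of $\Pi(y)$.

Let $v$ be a unit vector near $v_*$, let $y\in\mathcal N$ be a closest point, and put $e=\|v-y\|$. Then $\Pi(y)(v-y)=0$, so
$$\Pi(v)(v-y)=O(e^2).$$
By (4) and Taylor's theorem, $(J(v)-\lambda_*)y=J(v)y-F(y)=O(e^2)$. On the complementary invariant subspace, $J(v)-\lambda_*$ has a uniformly bounded inverse. Hence $y$ is within $O(e^2)$ of the range of $\Pi(v)$, i.e.,
$$\Pi(v)y=y+O(e^2).$$
The vector $y$ is itself tangent to $\mathcal N$, so $\|y\|^2=1-e^2$. The next iterate is therefore $y+O(e^2)$.

For the distances $e_k$ from $v^{(k)}$ to $\mathcal N$, we get $e_{k+1}\le Ce_k^2\le e_k/2$ and $\|v^{(k+1)}-v^{(k)}\|\le2e_k$. If $v^{(0)}$ is close enough to $v_*$, the iterates stay in the neighbourhood where these estimates hold. They converge to some $v_\infty\in\mathcal N$, and $e_k\le\|v^{(k)}-v_\infty\|\le4e_k$. The convergence is thus quadratic. ∎
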